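\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\MI}{\mathsf I}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}

\title{\textbf{On the Price of a Gap-Blind Substrate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An agent tracks a moving latent from noisy observations that arrive at irregular times. Xu showed that if
the agent ignores the gaps between arrivals, its error is strictly above the optimum, whatever its capacity.
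That separation has no size attached, and it leaves open whether the penalty survives on a long stream. We
determine its size under Gaussian noise. For a Brownian latent in $d$ dimensions and independent gaps from
any law with finite, nonzero variance, the long-run penalty relative to the optimal error, at the worst noise
level, has \emph{exact order $d^{-2/3}$}. The lower bound holds at any capacity. The upper bound is achieved
by a single gap-blind estimator on \emph{every} exogenous schedule. We also find two exact constants. As the
noise grows, the penalty converges to $dq\Var(\Delta)/(8\,\E\Delta)$, where $q$ is the diffusion rate and
$\Delta$ the gap. On bursty streams the ratio of the two errors converges to $1+2/d$, so a scalar agent
triples its error. For both Brownian and change-point latents we give an explicit floor on the penalty that
does not decay with time, and for change-point latents the ratio of the errors can be arbitrarily large.
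\end{abstract}

\section{Introduction}
\label{sec:intro}
An agent in a mesh receives observations when its peers choose to send them. From these it maintains an
estimate of a quantity that keeps moving. A recurrence that advances once per observation, with no clock
input, is \emph{gap-blind}: it sees the values and their order, and nothing about the time between them.

Xu~\cite[Thm.~1]{xu} separates gap-blind estimators from gap-aware ones. Write $B_k$ and $A_k$ for the least
mean-square errors of the two classes at step $k$. The theorem states that the penalty $\cI_k=B_k-A_k$ is
positive under irregular sampling, for a Brownian and for a change-point latent. Its size is examined only in
a one-step model. Positivity is compatible with a penalty that vanishes as the stream lengthens, and also
with one that dwarfs the optimal error. So we ask: \emph{how much does the best gap-blind estimator lose on a
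long stream?}

Our main result settles the order of the loss for a Brownian latent in $\R^d$, observed in Gaussian noise of
variance $\sigma^2$. If the gaps are independent with a common law $\mu$ of finite, nonzero variance, then in
every dimension
\begin{equation}
\label{eq:main}
c_\mu\,d^{-2/3}\;\le\;\sup_{\sigma>0}\frac{\cI_\infty}{A_\infty}\;\le\;C\,d^{-2/3},
\end{equation}
where $c_\mu>0$ and $C$ is an absolute constant (Thm~\ref{thm:order}). The upper bound holds, on time
average, for dependent and adversarially chosen gaps too, and one estimator achieves it without knowing the
schedule or the diffusion rate (Thm~\ref{thm:ceiling}). Poisson arrivals are therefore, up to a constant, as
damaging as any schedule can be.

Three further results strengthen the separation, already in the scalar setting of~\cite{xu}. For both
latents, $\cI_k$ has an explicit positive floor that does not depend on $k$ (Prop.~\ref{prop:floor}). For the
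Brownian latent with rate $q$, the long-run penalty converges to $dq\Var(\Delta)/(8\,\E\Delta)$ as
$\sigma\to\infty$ (Thm~\ref{thm:eighth}); the one-step formula of~\cite{xu} tends to zero in the same limit.
On bursty streams $B_\infty/A_\infty$ converges to $1+2/d$ for the Brownian latent and diverges for a
two-level change-point latent (Prop.~\ref{prop:burst}).

The tools are established ones: exponential weights, adaptive dyadic approximation, and the link between
mutual information and estimation error. To our knowledge the rate \eqref{eq:main}, the guarantee on every
schedule, and the constants for this problem are new.

\section{Related work}
\label{sec:related}

\paragraph{Unknown sampling times.}
The model, the gap-blind class and the penalty are from~\cite{xu}, which treats a scalar latent and lists the
multivariate case as open. Architectures that take the gap as an input include GRU-D~\cite{grud} and
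closed-form continuous-time networks~\cite{cfc}. Kumar~\cite{kumar} bounds the error of reconstructing a
fixed bandlimited field from samples at unknown renewal locations. Our target moves, and our estimates are
causal.

\paragraph{Informed and uninformed filters.}
The closest precedent for our lower bounds is Ephraim and Merhav~\cite{ephraim}. They split the optimal error
for a composite source into that of an estimator told the hidden states and an additional term, which they
bound; in continuous time they use Duncan's theorem~\cite{duncan}. Lemma~\ref{lem:info} is a discrete-time
argument of the same kind, and one direction uses~\cite{gsv}. The order $p\log(1/p)$ in
\S\ref{sec:burst} is known for filtering slowly switching Markov chains~\cite{kz}. The factor three there
parallels Merhav's coding cost for piecewise-stationary sources, $\frac12\log n$ per parameter and $\log n$
per change time~\cite{merhav}.

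\paragraph{Time-blind generative models.}
A denoiser in high dimension can infer its noise level from its input~\cite{sun,kadkhodaie}. For flow
matching under a spiked covariance model, Helbling et al.~\cite{helbling} bound the relative cost of hiding
the time by a constant over the residual dimension. There a single scalar is hidden. Here a new one is hidden
at every step, and \eqref{eq:main} shows that the rate $1/d$ is then unattainable.

\paragraph{Banks of filters.}
Mixing filters to handle unknown parameters goes back to Magill~\cite{magill}, and Manton, Krishnamurthy and
Poor~\cite{manton} brought James--Stein shrinkage to filtering. Exponential weighting by an unbiased risk
estimate is analyzed, for batch data, by Leung and Barron~\cite{leung} and Dalalyan and
Salmon~\cite{dalalyan}; Lemma~\ref{lem:agg} is a causal counterpart. Our prior on dyadic partitions follows
partition tree weighting~\cite{ptw}. The splitting argument in Lemma~\ref{lem:approx} adapts that of Birman
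and Solomjak~\cite{birman}.

\section{Setup: the model and the penalty}
\label{sec:model}
We use the two latents of~\cite{xu}, in any dimension $d\ge1$.

\begin{definition}[Latent and observation model]
\label{def:model}
Observations arrive at times $t_k=\Delta_1+\dots+\Delta_k$, with gaps $\Delta_k\ge0$. They are
$o_k=s_k+\varepsilon_k$, where $s_k=s(t_k)\in\R^d$ and the $\varepsilon_k$ are independent
$\cN(0,\sigma^2\Id)$. The gaps, the latent path and the noise are mutually independent. The \emph{Brownian}
latent is a Brownian motion with $s(0)=0$ and covariance $qt\,\Id$, $q>0$. The \emph{change-point} latent is
drawn from a law $\Lambda$ at time $0$ and redrawn independently at the points of a Poisson process of rate
$\lambda>0$; here $\Lambda$ has a finite second moment and is not a point mass. Arrivals are \emph{renewal}
if the gaps are i.i.d.
\end{definition}

\begin{definition}[Penalty]
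Let $O_k=(o_1,\dots,o_k)$. A \emph{gap-blind} estimator of $s_k$ is any measurable function of $O_k$, and a
\emph{gap-aware} one is any measurable function of $(O_k,\Delta_{1:k})$. The least values of
$\E|\hat s_k-s_k|^2$ in the two classes are $B_k$ and $A_k$, and $\cI_k=B_k-A_k$.
\end{definition}

Both errors are at most $d\sigma^2$. Under renewal arrivals they have limits $B_\infty$ and $A_\infty$, whose
difference is $\cI_\infty$. Indeed, for the Brownian latent, revealing $s_1$ turns step $k+1$ into a copy of
step $k$, so both sequences are nondecreasing. For the change-point latent, discarding the first observation
does the same, so both are nonincreasing.

\paragraph{Units and the gap-aware filter.}
Unless $\sigma$ is displayed, we measure the latent in units of $\sigma$. Thus the noise has variance $1$,
and the increment $s_k-s_{k-1}$ of the Brownian latent has conditional variance $D_k=q\Delta_k/\sigma^2$ per
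coordinate. For that latent the best gap-aware estimate is the Kalman filter~\cite{kalman}: $m_0=0$, $P_0=0$
and
\begin{equation}
\label{eq:kalman}
M_k=P_{k-1}+D_k,\qquad P_k=\frac{M_k}{1+M_k},\qquad m_k=m_{k-1}+P_k\nu_k,\qquad \nu_k=o_k-m_{k-1}.
\end{equation}
Given the gaps and $O_{k-1}$, the innovation $\nu_k$ is centered Gaussian with variance
$1+M_k=1/(1-P_k)$ per coordinate. Also $A_k=d\,\E P_k$ and
\begin{equation}
\label{eq:age}
1/P_k\le 1+1/P_{k-1}.
\end{equation}
Under renewal arrivals $P_k$ is a composition of $k$ i.i.d.\ increasing continuous maps applied to $0$.
Composing them in reverse order gives a nondecreasing sequence in $[0,1]$. Hence $P_k$ converges in law to a
variable $P$, and if $D$ is an independent copy of $D_1$ and $M=P+D$, then $M/(1+M)$ has the law of $P$.

Throughout, $\xi$ is a standard Gaussian vector, $\phi_V$ is the density of $\cN(0,V\Id)$, $\MI$ is mutual
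information in nats, and $C$ is an absolute constant that may change between occurrences.

\section{Two bounds: a floor at every step and a ceiling on every schedule}
\label{sec:bounds}
We begin by showing that the separation does not fade. Hiding only the latest gap is enough for this.

\begin{proposition}[A floor at every step]
\label{prop:floor}
Let the gaps have any joint law.
\begin{enumerate}
\item[(a)] For the Brownian latent, let $D_k'$ be a conditionally independent copy of $D_k$ given
$\Delta_{1:k-1}$, and put $\rho=(D_k-D_k')/(2+D_k+D_k')$. For $k\ge1$,
\[
\cI_k\;\ge\;\frac{d\sigma^2}{4}\;\E\,\frac{\rho^2(1-\rho^2)^{d/2}}{2+D_k+D_k'} .
\]
\item[(b)] For the change-point latent there is $c>0$, depending only on $\Lambda$ and $\sigma$ and given in
\eqref{eq:cLambda}, such that $\cI_k\ge c\,\E\Var(e^{-\lambda\Delta_k}\mid\Delta_{1:k-1})$ for $k\ge2$.
\end{enumerate}
For renewal arrivals with nonconstant gaps, both bounds are positive and independent of $k$.
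\end{proposition}

\begin{proof}
Let $\mathcal G$ be the information in $(O_{k-1},\Delta_{1:k-1})$. By exogeneity, $\Delta_k$ has the same law
given $\mathcal G$ as given $\Delta_{1:k-1}$. Granting $\mathcal G$ to the gap-blind estimator gives
\begin{equation}
\label{eq:genie}
\cI_k\ge\E\big|\,\E[\varepsilon_k\mid\mathcal G,o_k,\Delta_k]-\E[\varepsilon_k\mid\mathcal G,o_k]\,\big|^2 .
\end{equation}

\emph{(a)} Put $V=1+P_{k-1}+D_k$ and $V'=1+P_{k-1}+D_k'$. The first conditional mean in \eqref{eq:genie} is
$\nu_k/V$. Given $\mathcal G$, the innovation has density
\[
f(z)=\E[\phi_V(z)\mid\mathcal G]\le\sup_{t>0}\phi_t(z)=\big(d/(2\pi e|z|^2)\big)^{d/2}.
\]
Writing the posterior variance of $1/V$ as half the mean squared difference of two posterior draws,
\[
\cI_k\ge\frac12\,\E\Big[\Big(\frac1V-\frac1{V'}\Big)^2\int|z|^2\,\frac{\phi_V(z)\phi_{V'}(z)}{f(z)}\,dz\Big].
\]
We have $\phi_V\phi_{V'}=(2\pi(V+V'))^{-d/2}\phi_H$ with $H=VV'/(V+V')$. So the integral is at least
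\[
c_d\,H\Big(\frac{4VV'}{(V+V')^2}\Big)^{d/2},\qquad
c_d=\Big(\frac e{4d}\Big)^{d/2}\E|\xi|^{d+2}=2\Big(\frac e{2d}\Big)^{d/2}\frac{d!}{\Gamma(d/2)} .
\]
Stirling's bounds give $c_d\ge\sqrt2\,e^{-1/6}d\ge d$. Finally, $V+V'$ lies between $2+D_k+D_k'$ and twice
that number. Hence $4VV'/(V+V')^2\ge1-\rho^2$ and
\[
\Big(\frac1V-\frac1{V'}\Big)^2H\ge\frac{4(V-V')^2}{(V+V')^3}\ge\frac{\rho^2}{2(2+D_k+D_k')} .
\]

\emph{(b)} Put $r=e^{-\lambda\Delta_k}$ and $\bar r=\E[r\mid\Delta_{1:k-1}]$. Given $\mathcal G$ and
$\Delta_k$, the density of $o_k$ is $f_r=rf+(1-r)g\le1$, where $f(z)=\E[\phi_1(z-s_{k-1})\mid\mathcal G]$ and
$g=\Lambda*\phi_1$. Differentiating under the integral shows that the two means in \eqref{eq:genie} are
$-\nabla\log f_r(o_k)$ and $-\nabla\log f_{\bar r}(o_k)$. Therefore
\[
\cI_k\ge\E\Big[(r-\bar r)^2\int\frac{|g\nabla f-f\nabla g|^2}{f_r\,f_{\bar r}^2}\Big]
\ge\E\Big[\Var(r\mid\Delta_{1:k-1})\int|g\nabla f-f\nabla g|^2\Big].
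\]
The last integral is convex in $f$. Apply Jensen's inequality given $(o_{k-1},\Delta_{1:k-1})$. The pair
$(s_{k-1},o_{k-1})$ is independent of the gaps, so this replaces $f$ by
$\tilde f(z)=\E[\phi_1(z-s_{k-1})\mid o_{k-1}]$ and proves the bound with
\begin{equation}
\label{eq:cLambda}
c=\E\int|g\nabla\tilde f-\tilde f\nabla g|^2 .
\end{equation}
This constant does not depend on $k$, because $s_{k-1}\sim\Lambda$. If it were zero, $\tilde f/g$ would be
constant, so $\tilde f=g$ almost surely. Two noisy observations of one draw from $\Lambda$ would then be
independent. But their cross-covariance is the covariance of $\Lambda$, which is nonzero.
\end{proof}

\begin{remark}[A condition on the noise is needed]
In~\cite{xu} only the mean and variance of the noise are specified, which does not suffice for strictness.
With levels in $\{0,10\}$ and noise $\pm1$, each observation reveals the latent and $\cI_k=0$.
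\end{remark}

We turn to the ceiling. By \eqref{eq:age}, the Kalman gain can jump up at any step but can fall only slowly.
This restricts the possible gain sequences enough for a gap-blind estimator to compete with all of them.

\begin{definition}[The gain bank]
\label{def:bank}
Let $\eta=d^{-1/3}$. An index $\theta$ consists of an integer $L\ge0$, a partition of $\{1,\dots,2^L\}$ into
consecutive intervals $J_1,\dots,J_R$ obtained by repeated halving, and integers $z_1,\dots,z_R\ge0$. Its
gain is $K^\theta_k=\sech^2(\eta z_i)$ for $k\in J_i$, and $K_k^\theta=1$ for $k>2^L$. Its filter and its
prior weight are
\[
h^\theta_k=h^\theta_{k-1}+K^\theta_k(o_k-h^\theta_{k-1}),\qquad
\pi(\theta)=2^{-(L+1)}\,2^{-(2R-1)}\prod_{i=1}^R\frac{2^{-|z_i-z_{i-1}|}}{3},
\]
with $h_0^\theta=0$ and $z_0=0$. The \emph{gain bank} outputs $\hat s_k=\sum_\theta w_k(\theta)h_k^\theta$,
where $w_k$ is the probability vector
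\[
w_k(\theta)\;\propto\;\pi(\theta)\exp\Big(-\frac18\sum_{j\le k}\big(|o_j-h_j^\theta|^2+2dK_j^\theta\big)\Big).
\]
\end{definition}

A binary tree with $R$ leaves has a prefix code of length $2R-1$, so $\sum_\theta\pi(\theta)\le1$. Every
$h_k^\theta$ lies in the convex hull of $0,o_1,\dots,o_k$, which justifies the sums and expectations below.
The bank is gap-blind, and the only parameters it uses are $d$ and the unit $\sigma$. In the next two lemmas
the latent is Brownian and the gaps are deterministic.

\begin{lemma}[The bank follows its best filter]
\label{lem:agg}
For every $\theta$ and $n$,
\[
\sum_{k\le n}\E|\hat s_k-m_k|^2\le2\sum_{k\le n}\E|h_k^\theta-m_k|^2+16\log\frac1{\pi(\theta)} .
\]
\end{lemma}

\begin{proof}
\emph{One step.} Fix $\theta$ and $k$. Put $u=1-P_k\in(0,1]$, $\kappa=P_k-K_k^\theta$ and
$\delta^\theta_k=m_k-h_k^\theta$. Then
\begin{equation}
\label{eq:delta}
\delta^\theta_k=\kappa\,\nu_k+(1-K_k^\theta)\,\delta^\theta_{k-1}.
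\end{equation}
Since $o_k-m_k=u\nu_k$, the loss of $\theta$ relative to the Kalman filter is
\[
\ell_k(\theta):=|o_k-h_k^\theta|^2+2dK_k^\theta-|o_k-m_k|^2-2dP_k
=|\delta_k^\theta|^2+2u\langle\nu_k,\delta_k^\theta\rangle-2d\kappa .
\]
Given $O_{k-1}$ we have $\nu_k\sim\cN(0,\Id/u)$, so $\E\ell_k(\theta)=\E|\delta_k^\theta|^2$. We claim
\begin{equation}
\label{eq:mgf}
\E\big[\exp\big(\tfrac1{16}|\delta_k^\theta|^2-\tfrac18\ell_k(\theta)\big)\,\big|\,O_{k-1}\big]\le1 .
\end{equation}
The expectation factors over coordinates. Each factor is $e^{\kappa/4}\sqrt{u/2\pi}\int e^{-Q(z)}dz$, where,
with $\delta=\kappa z+b$ for a constant $b$,
\[
Q(z)=\frac u2z^2+\frac u4z\delta+\frac{\delta^2}{16}
=\frac u2\Big(z+\frac\delta4\Big)^2+\frac{2-u}{32}\,\delta^2\ge0 .
\]
Put $x=\kappa/2$. The leading coefficient of $Q$ is $\frac u2(1+x+x^2/(2u))$, so the square of the factor is
at most $e^x/(1+x+x^2/(2u))$. If $x\le0$, then $e^x\le1+x+x^2/2$ and $u\le1$. If $x>0$, then
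$e^x\le1+x+x^2/(2(1-x))$ and $u\le1-x$. This proves \eqref{eq:mgf}.

\emph{Summation.} Let $Z_k=\sum_\theta\pi(\theta)\exp(-\frac18\sum_{j\le k}\ell_j(\theta))$. The Kalman terms
do not depend on $\theta$, so $w_k(\theta)$ is the summand divided by $Z_k$. By convexity,
\[
\sum_\theta w_{k-1}(\theta)\,e^{|\delta_k^\theta|^2/16-\ell_k(\theta)/8}
=\frac{Z_k}{Z_{k-1}}\sum_\theta w_k(\theta)\,e^{|\delta_k^\theta|^2/16}
\ge\frac{Z_k}{Z_{k-1}}\,e^{|\hat s_k-m_k|^2/16}.
\]
The left side has mean at most $1$, so its logarithm has mean at most $0$. Thus
$\frac1{16}\E|\hat s_k-m_k|^2\le\E\log Z_{k-1}-\E\log Z_k$. Sum over $k$, and use $Z_0\le1$ and
$-\log Z_n\le\log(1/\pi(\theta))+\frac18\sum_{k\le n}\ell_k(\theta)$.
\end{proof}

\begin{lemma}[Every schedule has a good filter of large prior weight]
\label{lem:approx}
Let $n=2^L$, $N_k=\min(1/P_k,k)$, $S=\sum_{k\le n}1/N_k$ and $H_n=\sum_{k\le n}1/k$. Some $\theta$ satisfies
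\[
\log\frac1{\pi(\theta)}\le\frac{CS}{\eta},\qquad
\sum_{k\le n}\E|h_k^\theta-m_k|^2\le d\,\big(C\eta^2S+4H_n\big).
\]
\end{lemma}

\begin{proof}
\emph{Total variation.} We have $N_1=1$ and $1\le N_{k+1}\le N_k+1$ by \eqref{eq:age}. Also
$S\ge H_n\ge1+L/2$. Define $y_k\ge0$ by $\cosh^2y_k=N_k$. Then
\[
\sinh(y_{k+1}-y_k)\le N_k-\sqrt{N_k^2-1}\le1/N_k ,
\]
where the first bound is the value at $N_{k+1}=N_k+1$. So the upward moves of $y$ total at most $S$. Since
$y_1=0$ and $y\ge0$, the total variation of $y$ is at most $2S$.

\emph{The partition.} For a dyadic interval $J$ put
\[
N_J=\min_{k\in J}N_k,\qquad a_J=|J|/N_J,\qquad \omega_J=\max_Jy-\min_Jy .
\]
Starting from $\{1,\dots,n\}$, halve $J$ whenever $a_J>1$ or $a_J\omega_J^2>\eta^3$. Singletons are never
split. Call the final intervals \emph{leaves}, and let $R$ be their number.

First count the dyadic intervals with $a_J>1$. If such an interval has length $2^l$ and is not the last of
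that length, then $N_k<3\cdot2^l$ throughout the next one. Their number is therefore at most
\[
L+\sum_{l\ge1}2^{-l}\,\#\{k\le n:N_k<3\cdot2^l\}\le L+\sum_{k\le n}6/N_k\le8S .
\]
As $a_J$ increases under inclusion, the maximal dyadic intervals with $a_J\le1$ partition $\{1,\dots,n\}$ and
number at most $8S+1\le9S$. The intervals $i\ge0$ levels below them are disjoint, number at most $9S2^i$, and
have $a_J\le2^{-i}$. One of them is split only if $\omega_J>(2^i\eta^3)^{1/2}$, and their $\omega_J$ sum to
at most $2S$. So the number of further splits is at most
\[
\sum_{i:\,2^i\le1/\eta}9S2^i+\sum_{i:\,2^i>1/\eta}2S(2^i\eta^3)^{-1/2}\le25S/\eta .
\]
Hence $R\le34S/\eta$.

\emph{The prior weight.} Label the leaf $J$ by $z_J=\lfloor\eta^{-1}\min_Jy\rfloor$. This defines $\theta$.
The first label is $0$, so $\sum_i|z_i-z_{i-1}|\le R+2S/\eta$. With $L\le2S$, the first claim follows.

\emph{The error.} Write $K_k=K_k^\theta$. The function $\log\sech^2$ is decreasing and $2$-Lipschitz on
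$[0,\infty)$, so $1/N_J\le K_k\le e^2/N_J$ on each leaf $J$. By \eqref{eq:delta} and independence of the
innovations,
\[
\sum_{k\le n}\E|h_k^\theta-m_k|^2=d\sum_{j\le n}\frac{(K_j-P_j)^2}{1-P_j}\,G_j,\qquad
G_j=\sum_{k=j}^n\prod_{i=j+1}^k(1-K_i)^2 .
\]
Since $K_i\ge1/N_i\ge1/(N_j+i-j)$, the product is at most $N_j^2/(N_j+k-j)^2$. Thus $G_j\le1+N_j\le2N_j$. If
$j$ lies in a leaf $J$ with right endpoint $r$, then $N_r\le N_J+|J|$ and $|J|\le N_J$, so we also have
$G_j\le|J|+G_r\le5N_J$.

The derivative of $\sech^2$ is $-2\sech^2\tanh$, and $\tanh^2y_j=1-1/N_j\le1-P_j$. Integrating from
$\eta z_J$ to $y_j$ gives
\[
0\le K_j-1/N_j\le2K_j\sqrt{1-P_j}\,(\omega_J+\eta).
\]
Moreover $(1/N_j-P_j)^2/(1-P_j)\le1/j^2$: the left side vanishes unless $P_j<1/j$, and then $N_j=j$ and
$1/j-P_j\le(1-P_j)/j$. Use $G_j\le5N_J$ with the first of these bounds and $G_j\le2j$ with the second. This
gives
\[
\sum_{j\le n}\frac{(K_j-P_j)^2}{1-P_j}\,G_j\le80e^4\sum_{\text{leaves }J}a_J(\omega_J^2+\eta^2)+4H_n .
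\]
By the splitting rule, $\sum_Ja_J\omega_J^2\le R\eta^3\le34\eta^2S$. A leaf with $\omega_J\le1$ has
$a_J\le e^2\sum_{k\in J}1/N_k$, and any other leaf has $a_J\le1<\omega_J$. So $\sum_Ja_J\le(e^2+2)S$, and the
second claim follows.
\end{proof}

\begin{theorem}[A ceiling on every schedule]
\label{thm:ceiling}
For the Brownian latent, all $d,q,\sigma,n$, and every joint law of the gaps, the gain bank satisfies
\[
\sum_{k\le n}\E|\hat s_k-s_k|^2\;\le\;\big(1+Cd^{-2/3}\big)\sum_{k\le n}A_k+Cd\sigma^2\log(2n).
\]
In particular $\cI_\infty\le Cd^{-2/3}A_\infty$ for all renewal arrivals, with no moment condition.
\end{theorem}

\begin{proof}
Condition on the gaps. The first $n$ estimates do not involve later gaps, so set these to zero; then
$P_{n+i}\le1/i$. Apply Lemmas~\ref{lem:agg} and~\ref{lem:approx} at the power of two in $[n,2n)$. There
$S\le\sum_{k\le n}P_k+C\log(2n)$, and $d\eta^2=1/\eta=d^{1/3}$. Hence
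\[
\sum_{k\le n}\E|\hat s_k-m_k|^2\le Cd^{1/3}\sum_{k\le n}P_k+Cd\log(2n).
\]
By orthogonality, $\E|\hat s_k-s_k|^2=dP_k+\E|\hat s_k-m_k|^2$. Now average over the gaps. For the last
statement, use $B_k\le\E|\hat s_k-s_k|^2$, divide by $n$ and let $n\to\infty$.
\end{proof}

\begin{remark}[What this means for the liquid class]
The liquid class of~\cite{xu} combines an adaptive timescale with dependence on the gap. The bank has only
the first property. For a Brownian latent, and with no limit on capacity, adding the second improves the
long-run error by at most a factor $1+Cd^{-2/3}$.
\end{remark}

\section{The size of the separation}
\label{sec:size}
From here on arrivals are renewal. To match the ceiling we must account for all the hidden gaps together. We
do so through the rate at which the observed values disclose them,
\[
\iota=\limsup_{n\to\infty}\tfrac1n\,\MI(\Delta_{1:n};O_n).
\]

\begin{lemma}[The penalty and the information rate]
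\label{lem:info}
\leavevmode
\begin{enumerate}
\item[(a)] For the Brownian latent with $\Var\Delta<\infty$,
\[
2\iota-d\min\{\E D,\tfrac12\Var M\}\;\le\;\cI_\infty\;\le\;2\iota+d\,\E D .
\]
\item[(b)] For the change-point latent, $B_\infty\ge\iota-\E|s_1-s(0)|^2$.
\item[(c)] Fix $b$ and $w$. Suppose that every sufficiently late block of $b$ consecutive gaps has mutual
information at least $i_0$ with the observations within $w$ steps of it. Then $\iota\ge i_0/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathsf h$ denote differential entropy, and put $e_k=2\mathsf h(o_k\mid O_{k-1})-d\log(2\pi e)$. Let
$\tilde s_k$ be the best gap-blind estimate. Gaussians maximize entropy for a given second moment, so
\begin{equation}
\label{eq:maxent}
e_k\le d\log\big(1+d^{-1}\E|s_k-\tilde s_{k-1}|^2\big).
\end{equation}

\emph{(a)} The law of the innovations gives
$2\MI(\Delta_{1:n};O_n)=\sum_{k\le n}\big(e_k-d\,\E\log(1+M_k)\big)$. Here
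$\E|s_k-\tilde s_{k-1}|^2=B_{k-1}+d\,\E D=\cI_{k-1}+d\,\E M_k$, with $\cI_0=0$. So \eqref{eq:maxent} gives
$e_k\le\cI_{k-1}+d\log(1+\E M_k)$, and in the limit
\[
2\iota\le\cI_\infty+d\,\big(\log(1+\E M)-\E\log(1+M)\big).
\]
The bracket is at most $\frac12\Var M$ by Taylor's theorem. It is also at most $\E M-\E P=\E D$, because
$x/(1+x)\le\log(1+x)\le x$.

For the upper bound we use the theorem of Guo, Shamai and Verd\'u~\cite{gsv}: if $\E|Y|^2<\infty$ and $\xi$ is
independent of $Y$, then $2\MI(Y;Y+\xi)=\int_0^1\E|Y-\E[Y\mid\sqrt t\,Y+\xi]|^2\,dt$. The integrand is
nonincreasing. Applying this given $O_{k-1}$ yields $e_k=2\MI(s_k;o_k\mid O_{k-1})\ge B_k$. Hence
$2\iota\ge B_\infty-d\,\E M=\cI_\infty-d\,\E D$.

\emph{(b)} Conditioning further on the latent shows $2\mathsf h(O_n\mid\Delta_{1:n})\ge nd\log(2\pi e)$. So
$2\MI(\Delta_{1:n};O_n)\le\sum_{k\le n}e_k$, and \eqref{eq:maxent} gives
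$e_k\le2B_{k-1}+2\E|s_k-s_{k-1}|^2$.

\emph{(c)} Disjoint blocks are independent. By the chain rule, $\MI(\Delta_{1:n};O_n)$ is at least the sum of
their separate mutual informations with $O_n$.
\end{proof}

For the rest of this section the latent is Brownian and $0<\Var\Delta<\infty$. Write
\[
X_k=\Delta_k/\E\Delta,\qquad v=\Var X_k,\qquad \gamma^2=q\,\E\Delta/\sigma^2,\qquad\text{so that }D_k=\gamma^2X_k .
\]
Let $\bar P,\bar M>0$ solve $\bar M=\bar P+\gamma^2$ and $\bar P=\bar M/(1+\bar M)$. These are the steady-state
values for regular arrivals at the mean gap. They satisfy $\bar P\bar M=\gamma^2$, so $\bar P\le\gamma$, and
$\bar P\sim\bar M\sim\gamma$ as $\gamma\to0$.

\begin{lemma}[The steady-state gain]
\label{lem:riccati}
We have $A_\infty\le B_\infty\le d\bar P$. As $\gamma\to0$ with the law of $X_1$ fixed, and uniformly in $d$,
\[
\Var M\le(1+o(1))\,v\gamma^3,\qquad \bar P-\E P\le(1+o(1))\,v\gamma^2/8 .
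\]
\end{lemma}

\begin{proof}
The filter with constant gain $\bar P$ is gap-blind. Its mean-square error per coordinate evolves by
$x\mapsto(1-\bar P)^2(x+\gamma^2)+\bar P^2$, a contraction with fixed point $\bar P$. So
$B_\infty\le d\bar P$.

The law of $P$ does not involve $d$. Let $P^+=M/(1+M)$, which has the law of $P$, and let
$t=(D-\gamma^2)/(P+\bar M)$. Then $\E t=0$, $t\ge-\bar P$, and
\[
P^++\bar M=\frac{(1+\bar M)(M+\bar P)}{1+M}=\frac{1+\bar M}{1+M}\,(P+\bar M)(1+t).
\]
Take logarithms and expectations. The terms $\E\log(P^++\bar M)$ and $\E\log(P+\bar M)$ cancel, leaving
\[
\log(1+\bar M)-\E\log(1+M)=\E[t-\log(1+t)] .
\]
By concavity the left side is at least $(\bar M-\E M)/(1+\bar M)=(\bar P-\E P)/(1+\bar M)$. For $t\ge-\bar P$
we have $t-\log(1+t)\le t^2/(2(1-\bar P))=(1+\bar M)t^2/2$. Therefore
\begin{equation}
\label{eq:ric}
\bar P-\E P\le\tfrac12(1+\bar M)^2\,v\gamma^4\,\E(P+\bar M)^{-2}\le\frac{v\gamma^4}{2\bar P^2}.
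\end{equation}
Next, $P^+-\bar P=(M-\bar M)/((1+M)(1+\bar M))$, so
\[
\frac{M-\bar M}{(1+\bar M)^2}-(P^+-\bar P)=\frac{(M-\bar M)^2}{(1+M)(1+\bar M)^2}\ge(P^+-\bar P)^2 .
\]
Take expectations, and use $1-(1+\bar M)^{-2}\le2\bar M$ and \eqref{eq:ric}. This gives
\[
\E(P-\bar P)^2\le2\bar M(\bar P-\E P)\le(1+o(1))\,v\gamma^3 .
\]
Since $\Var M=\Var P+v\gamma^4$, the variance bound follows. It also follows that $P/\gamma\to1$ in
probability. By bounded convergence $\gamma^2\,\E(P+\bar M)^{-2}\to1/4$, and the first inequality of
\eqref{eq:ric} gives the remaining bound.
\end{proof}

We can now prove the main theorem. The idea is that the inner product of a short-range and a long-range
difference of observations measures the time elapsed over the short range.

\begin{theorem}[The separation has exact order $d^{-2/3}$]
\label{thm:order}
Let the latent be Brownian and the gaps i.i.d.\ with a law $\mu$ satisfying $0<\Var\Delta<\infty$. There is
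$c_\mu>0$ such that, for all $d\ge1$ and $q>0$,
\[
c_\mu\,d^{-2/3}\;\le\;\sup_{\sigma>0}\frac{\cI_\infty}{A_\infty}\;\le\;C\,d^{-2/3}.
\]
\end{theorem}

\begin{proof}
The upper bound is Thm~\ref{thm:ceiling}. The ratio depends on $q$ and $\sigma$ only through $\gamma$, and it
is positive in each dimension by Prop.~\ref{prop:floor}. So it suffices to treat large $d$. We fix below an
integer $\tau\ge61440$ that depends only on $\mu$, and choose the noise level so that
\begin{equation}
\label{eq:tune}
d\,v\gamma^3=1920/\tau^2 .
\end{equation}
Thus $\gamma\to0$ as $d\to\infty$.

\emph{The statistic.} Take four consecutive blocks of indices $F_1,\dots,F_4$, of lengths $T,\tau,\tau,T$ with
$T=\lceil1/\gamma\rceil$. Let $\bar o_i$ be the mean observation on $F_i$, and put
\[
U=\bar o_3-\bar o_2,\qquad V=\bar o_4-\bar o_1,\qquad \widehat W=\langle U,V\rangle/d .
\]
Expand $U$ and $V$ in the increments $s_j-s_{j-1}$. In $U$, the coefficients $u_j$ vanish outside
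$F_2\cup F_3$, and on that set they run through $\min(i,2\tau-i)/\tau$ for $0\le i<2\tau$. So
$\sum_ju_j^2\ge2\tau/3$. In $V$, the coefficients lie in $[0,1]$, vanish outside the four blocks, and equal
$1$ on $F_2\cup F_3$. The two statistics involve different noise variables. Given the gaps, the $d$ coordinate
pairs of $(U,V)$ are therefore i.i.d.\ centered Gaussian, with covariance $W=\sum_ju_jD_j$ and variances
\[
\alpha\le\frac2\tau+\gamma^2\sum_{j\in F_2\cup F_3}X_j,\qquad
\beta\le\frac2T+\gamma^2\sum_{j\in F_1\cup\dots\cup F_4}X_j .
\]
So $\widehat W$ has conditional mean $W$ and conditional variance $(\alpha\beta+W^2)/d\le2\alpha\beta/d$. A sum
of $n$ of the $X_j$ has $L^2$ norm $\sqrt{n^2+nv}$. For large $d$ this gives $\|\alpha\|_2\le3/\tau$ and
$\|\beta\|_2\le5\gamma$, and hence
\begin{equation}
\label{eq:What}
\E(\widehat W-W)^2\le30\gamma/(\tau d).
\end{equation}

\emph{The information.} Put $r=\frac12\gamma^2\sqrt{\tau v}$, which is at most $0.62$ standard deviations of
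$W$. Let $E_\pm=\{\pm(W-\E W)\ge r\}$. These events are determined by the gaps in $F_2\cup F_3$, and their
probabilities depend only on $\mu$ and $\tau$. A standard normal exceeds $0.62$ with probability above
$0.26$. By Lindeberg's central limit theorem we can fix $\tau$ so that $\PP(E_\pm)\ge1/4$.

By \eqref{eq:tune}, \eqref{eq:What} and Chebyshev's inequality, $\PP(|\widehat W-W|\ge r)\le1/16$. So the event
$F=\{\widehat W>\E W\}$ satisfies $\PP(F\mid E_+)\ge3/4$ and $\PP(F\mid E_-)\le1/4$. By data processing and
Pinsker's inequality,
\[
\MI(\Delta_{F_2\cup F_3};\mathbf 1_F)\ge\sum_\pm2\,\PP(E_\pm)\big(\PP(F\mid E_\pm)-\PP(F)\big)^2\ge\frac1{16}.
\]
Lemma~\ref{lem:info}(c) gives $\iota\ge1/(32\tau)$.

\emph{The ratio.} For large $d$, Lemma~\ref{lem:riccati} gives $\Var M\le2v\gamma^3$. By
Lemma~\ref{lem:info}(a),
\[
\cI_\infty\ge\frac1{16\tau}-\frac{1920}{\tau^2}\ge\frac1{32\tau},
\qquad\text{while}\qquad
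A_\infty\le d\gamma=\Big(\frac{1920}{v\tau^2}\Big)^{1/3}d^{2/3}.\qedhere
\]
\end{proof}

When the dimension is fixed and the noise is heavy, the same two lemmas give the constant as well.

\begin{theorem}[The penalty in heavy noise]
\label{thm:eighth}
Under the hypotheses of Thm~\ref{thm:order}, for every fixed $d$ and $q$, and in the original units,
\[
\lim_{\sigma\to\infty}\cI_\infty=\frac{d\,q\Var(\Delta)}{8\,\E\Delta}.
\]
\end{theorem}

\begin{proof}
In units of $\sigma$, the claim is $\cI_\infty/\gamma^2\to dv/8$ as $\gamma\to0$. The upper bound is
Lemma~\ref{lem:riccati}, since $\cI_\infty\le d(\bar P-\E P)$. As $\Var M=O(\gamma^3)$, the lower bound follows
from Lemma~\ref{lem:info}(a) once we show $\liminf\iota/\gamma^2\ge dv/16$.

\emph{Estimating one increment.} Let $T=\lceil\gamma^{-2}\rceil$. Take weights $\alpha_i\propto(1-\gamma)^i$,
$0\le i<T$, with sum $1$, and put $\beta_l=\sum_{i\ge l}\alpha_i$. Then $\sum_i\alpha_i^2\sim\gamma/2$ and
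$\sum_{l\ge1}\beta_l^2\sim1/(2\gamma)$. For $j>T$ define
\[
Y=\frac1{\sqrt{2\gamma}}\sum_{i<T}\alpha_i(o_{j+i}-o_{j-1-i})=\sqrt{\gamma X_j/2}\;\xi+\zeta .
\]
The first term is the contribution of $s_j-s_{j-1}$, and $X_j,\xi,\zeta$ are independent. Given the gaps,
$\zeta$ is centered isotropic Gaussian with variance
\[
\frac1{2\gamma}\Big(2\sum_i\alpha_i^2+\gamma^2\sum_{l\ge1}\beta_l^2(X_{j+l}+X_{j-l})\Big).
\]
This quantity has mean $1+o(1)$ and variance $O(\gamma)$. So $\zeta$ converges in law to $\cN(0,\Id)$.

\emph{Its information about the gap.} Write $X=X_j$. Take a bounded $g$ with $\E g(X)=0$ and a smooth,
compactly supported $\psi$. For small $\gamma$ the function $1+\gamma g(x)\psi(y)$ is positive, and it has mean
$1$ under the product of the laws of $X$ and $Y$. The variational formula for relative entropy gives
\[
\MI(X;Y)\ge\E\log\big(1+\gamma g(X)\psi(Y)\big)
=\gamma\,\E[g(X)\psi(Y)]-\tfrac12\gamma^2\,\E g(X)^2\,\E\psi(\xi)^2+o(\gamma^2).
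\]
Let $\Psi(t)=\E\psi(\zeta+\sqrt t\,\xi)$, and let $\nabla^2$ be the Laplacian. The derivative
$\Psi'(t)=\frac12\E\nabla^2\psi(\zeta+\sqrt t\,\xi)$ is uniformly bounded. As $\gamma,t\to0$ it tends to
$\frac12\E\nabla^2\psi(\xi)=\frac12\E[(|\xi|^2-d)\psi(\xi)]$. Now
$\E[g(X)\psi(Y)]=\E[g(X)(\Psi(\gamma X/2)-\Psi(0))]$. By dominated convergence and
Lemma~\ref{lem:info}(c) with $b=1$,
\[
\liminf_{\gamma\to0}\frac\iota{\gamma^2}\ge
\tfrac14\,\E[(X-1)g(X)]\;\E[(|\xi|^2-d)\psi(\xi)]-\tfrac12\,\E g(X)^2\,\E\psi(\xi)^2 .
\]
Let $g(X)\to X-1$ and $\psi(\xi)\to(|\xi|^2-d)/4$ in $L^2$. Since $\Var|\xi|^2=2d$, the right side tends to
$dv/8-dv/16=dv/16$.
\end{proof}

\begin{remark}[One step versus a stream]
The one-step coefficient in~\cite{xu} gives a penalty of order at most $q^2\Var(\Delta)/\sigma^2$, which
vanishes in heavy noise. On a stream the filter remembers about $1/\gamma$ gaps and their effects accumulate:
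for Poisson arrivals and $d=1$ the limit is $q\,\E\Delta/8$. The upper bound came from a constant gain, so in
this limit no gap-blind network improves on the best one-pole filter by more than $o(1)$.
\end{remark}

\section{A worked case: bursty streams}
\label{sec:burst}
Let each gap equal $1$ with probability $p$ and $p^3$ otherwise, independently. Observations then arrive in
dense bursts separated by pauses. A gap-aware filter knows when to restart, whereas a gap-blind one must
detect it.

\begin{proposition}[The price of bursts]
\label{prop:burst}
Let $p\to0$ with the other parameters fixed.
\begin{enumerate}
\item[(a)] For the Brownian latent, $B_\infty/A_\infty\to1+2/d$.
\item[(b)] For the scalar change-point latent with $\Lambda$ uniform on $\{-a,a\}$, $a>0$, we have
$A_\infty=O(p)$ and $B_\infty\ge c\,p\log(1/p)$ for some $c>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\sigma=1$. Let $\kappa=\PP(s(1)\ne s(0))$, which is $1$ in (a) and $(1-e^{-\lambda})/2$ in (b).

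\emph{The information rate.} Put $w=\lceil\log^3(1/p)\rceil$ and, for $j>w$,
\[
V=\frac1w\sum_{i=0}^{w-1}(o_{j+i}-o_{j-1-i}),\qquad F=\{|V|>w^{-1/4}\}.
\]
The statistic involves fewer than $2w$ gaps. Suppose none is a pause. In (a), $V$ is then centered Gaussian
with variance at most $3/w$ per coordinate. In (b) the same holds outside an event of probability at most
$2w\lambda p^3$. Either way $F$ has conditional probability $o(p)$, so $\PP(F)\le3wp$ for small $p$. Given
$\Delta_j=1$, the difference $V-(s_j-s_{j-1})$ tends to $0$ in probability, so
$\PP(F\mid\Delta_j=1)\ge\kappa-o(1)$. Keeping only the term $\Delta_j=1$ of the mutual information,
\[
\MI(\Delta_j;\mathbf 1_F)\ge p\Big(\PP(F\mid\Delta_j=1)\log\frac1{\PP(F)}-\log2\Big).
\]
Lemma~\ref{lem:info}(c) gives $\iota\ge(\kappa-o(1))\,p\log(1/p)$. In the other direction, $\iota$ is at most
the entropy of one gap, which is $(1+o(1))\,p\log(1/p)$.

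\emph{The gap-aware error.} Let $N$ be the number of observations received since the last pause. As
$k\to\infty$ its law increases to the geometric law $\PP(N=i)=p(1-p)^{i-1}$, $i\ge1$, for which $\E N=1/p$ and
$\E N^{-1}=\frac p{1-p}\log\frac1p$.

In (a), averaging these $N$ observations gives error at most $d(1/N+Nqp^3)$. Once a pause has occurred,
\eqref{eq:kalman} and \eqref{eq:age} give $P_k\ge1/(N+1/q)\ge1/N-1/(qN^2)$. Since $\E N^{-2}=O(p)$, we get
$A_\infty\sim d\,p\log(1/p)$. As $\E D=O(p)$, Lemma~\ref{lem:info}(a) gives $\cI_\infty\sim2p\log(1/p)$.

In (b), output $a$ times the sign of the same average. This is wrong with probability at most
$e^{-Na^2/2}+\lambda Np^3$, whose mean is $O(p)$. So $A_\infty=O(p)$. As $\E|s_1-s(0)|^2=O(p)$,
Lemma~\ref{lem:info}(b) gives the bound on $B_\infty$.
\end{proof}

The two latents thus differ in a way that positivity of $\cI_k$ does not show. For Brownian drift,
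gap-blindness costs at most an absolute constant factor. For change points no such constant exists.

\section{Limitations and future directions}
\label{sec:open}
\paragraph{Assumptions.} The noise is Gaussian and isotropic, the arrivals are exogenous, and the gain bank
uses the noise level. Theorems~\ref{thm:ceiling}--\ref{thm:eighth} concern an isotropic Brownian latent. The
lower bounds of \S\ref{sec:size} need independent gaps of finite variance; Prop.~\ref{prop:floor} and
Thm~\ref{thm:ceiling} do not.

\paragraph{What is not claimed.} Theorem~\ref{thm:order} determines the exponent, but its constants are far
apart and $c_\mu$ depends on the gap law. For general schedules the ceiling controls the cumulative error and
not each single step. The bank has infinitely many components, so it shows what unlimited capacity can achieve
and is not offered as an efficient architecture.

\paragraph{Future directions.} For a scalar Brownian latent, the supremum of $B_\infty/A_\infty$ over renewal
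arrivals is finite and at least $3$; its value is open. So is the state size that a gap-blind recurrence needs
to reach the rate $d^{-2/3}$. For anisotropic latents, it remains to find what replaces $d$.

\section{Conclusion}
The penalty for ignoring elapsed time persists along the whole stream. For a Brownian latent, its largest
size relative to the optimal error has order $d^{-2/3}$: every nonconstant renewal clock of finite variance
reaches that order, and no schedule exceeds it. In one dimension the penalty tends to
$q\Var(\Delta)/(8\,\E\Delta)$ in heavy noise, and bursts triple the error. A clock input is therefore most
valuable when the latent is low-dimensional or moves by jumps.

\begin{thebibliography}{99}
\small
\bibitem{xu} H.~Xu. On the necessity of a liquid substrate for mesh intelligence. arXiv:2606.28413, 2026.
\bibitem{grud} Z.~Che, S.~Purushotham, K.~Cho, D.~Sontag, and Y.~Liu. Recurrent neural networks for
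multivariate time series with missing values. \emph{Scientific Reports} 8, 2018.
\bibitem{cfc} R.~Hasani et al. Closed-form continuous-time neural networks. \emph{Nature Machine
Intelligence} 4, 2022.
\bibitem{kumar} A.~Kumar. Bandlimited spatial field sampling with mobile sensors in the absence of location
information. arXiv:1509.03966, 2015.
\bibitem{ephraim} Y.~Ephraim and N.~Merhav. Lower and upper bounds on the minimum mean-square error in
composite source signal estimation. \emph{IEEE Trans. Inform. Theory} 38(6), 1992.
\bibitem{duncan} T.~E. Duncan. On the calculation of mutual information. \emph{SIAM J. Appl. Math.} 19, 1970.
\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian
channels. \emph{IEEE Trans. Inform. Theory} 51(4), 2005.
\bibitem{kz} R.~Khasminskii and O.~Zeitouni. Asymptotic filtering for finite state Markov chains.
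\emph{Stochastic Process. Appl.} 63, 1996.
\bibitem{merhav} N.~Merhav. On the minimum description length principle for sources with piecewise constant
parameters. \emph{IEEE Trans. Inform. Theory} 39(6), 1993.
\bibitem{sun} Q.~Sun, Z.~Jiang, H.~Zhao, and K.~He. Is noise conditioning necessary for denoising generative
models? \emph{ICML}, 2025.
\bibitem{kadkhodaie} Z.~Kadkhodaie, A.-A. Pooladian, S.~Chewi, and E.~Simoncelli. Blind denoising diffusion
models and the blessings of dimensionality. arXiv:2602.09639, 2026.
\bibitem{helbling} A.~Helbling, S.~Gutierrez Hernandez, B.~Hoover, D.~H. Chau, and P.~Ram. What time is it?
How data geometry makes time conditioning optional for flow matching. arXiv:2605.08344, 2026.
\bibitem{magill} D.~T. Magill. Optimal adaptive estimation of sampled stochastic processes. \emph{IEEE Trans.
Automat. Control} 10(4), 1965.
\bibitem{manton} J.~H. Manton, V.~Krishnamurthy, and H.~V. Poor. James--Stein state filtering algorithms.
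\emph{IEEE Trans. Signal Process.} 46(9), 1998.
\bibitem{leung} G.~Leung and A.~R. Barron. Information theory and mixing least-squares regressions.
\emph{IEEE Trans. Inform. Theory} 52(8), 2006.
\bibitem{dalalyan} A.~S. Dalalyan and J.~Salmon. Sharp oracle inequalities for aggregation of affine
estimators. \emph{Ann. Statist.} 40(4), 2012.
\bibitem{ptw} J.~Veness, M.~White, M.~Bowling, and A.~Gy\"orgy. Partition tree weighting. \emph{Data
Compression Conference}, 2013.
\bibitem{birman} M.~\v{S}. Birman and M.~Z. Solomjak. Piecewise-polynomial approximations of functions of the
classes $W_p^\alpha$. \emph{Mat. Sbornik} 73, 1967.
\bibitem{kalman} R.~E. Kalman. A new approach to linear filtering and prediction problems. \emph{J. Basic
Engineering} 82, 1960.
\end{thebibliography}

\end{document}
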